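\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Sparse random block matrices: a short proof of universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the universality results of Cicuta and
Pernici for adjacency and Laplacian matrices with i.i.d.\ real symmetric
$d\times d$ blocks on the edges of an Erd\H{o}s--R\'enyi or regular graph of
mean degree $Z$.

Let each block be built from a fixed number $r$ of isotropic, sub-gaussian,
asymptotically orthonormal vectors. As $d\to\infty$ with
$rZ/d\to t\in(0,\infty)$, the mean spectral moments of the two matrices tend to
those of the Effective Medium Approximation and of the Marchenko--Pastur law
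respectively. The convergence is uniform in the number of vertices and holds on
every regular graph. For blocks of maximal rank and fixed $Z$, the fixed trace,
bounded trace, Gaussian and sub-gaussian Wigner ensembles, equally normalized,
give the same limiting moments.

The enumeration of walks on trees is replaced by a one-step recursion, in which
the two limit laws come from the powers of a $2\times2$ matrix.
\end{abstract}

\section{Introduction}

This note concerns two random matrices of order $Nd$ attached to a simple graph
with $N$ vertices. Let $0<Z<N$. The graph is either the Erd\H{o}s--R\'enyi
graph, whose edges are present independently with probability $Z/N$, or a
$Z$-regular graph, deterministic or random. Put $\alpha_{ij}=1$ if $\{i,j\}$ is
an edge and $\alpha_{ij}=0$ otherwise. Let $X_{ij}=X_{ji}$, $i<j$, be
independent copies of a real symmetric $d\times d$ random matrix $X$ with finite
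moments, independent of the graph. The adjacency and Laplacian block matrices are
\begin{equation}
A_{ij}=\alpha_{ij}X_{ij},\qquad
L_{ij}=\delta_{ij}\sum_k\alpha_{ik}X_{ik}-\alpha_{ij}X_{ij}.
\end{equation}
For $H=A$ or $H=L$ we study the spectral moments
\begin{equation}\label{mom}
\mu_p^{(N)}=\frac1{Nd}\av{\Tr H^p},\qquad \mu_p=\lim_{N\to\infty}\mu_p^{(N)} .
\end{equation}
Brackets denote expectation, $\tr$ is the trace in dimension $d$, and $\Tr$ is
the trace in dimension $N$ or $Nd$. The limit $\mu_p$ is taken at fixed $Z$ and
$d$, for the Erd\H{o}s--R\'enyi graph or the uniformly random regular graph.

For blocks which project on a uniformly random direction, it was conjectured in
\cite{CKMZ} that the limit $d\to\infty$ at fixed $Z/d$ gives the Effective
Medium Approximation \cite{SC} for $A$ and the Marchenko--Pastur law \cite{MP}
for $L$. Pernici and Cicuta \cite{PC} proved this. They reduce the moments to
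walks on trees, as in the scalar case \cite{BG}, and use integrals on the sphere
to show that only non-crossing words survive. They then sum the surviving walks
by a decomposition into primitive walks, different for $A$ and $L$, and by the
generating function of the Narayana polynomials.

Dembczak-Ko{\l}odziejczyk and Lytova \cite{DL} gave a resolvent proof of the
convergence of the spectral distribution. It covers rank one blocks on the
Erd\H{o}s--R\'enyi graph, made of bounded isotropic vectors whose quadratic
forms concentrate. It uses martingale variance bounds and the stability and
unique solvability of a self-consistent equation.

The result proved again here is the universality found by Cicuta and Pernici in
\cite{CP}. It has two parts.
\begin{itemize}
\item For blocks of fixed rank $r$, the two limit laws hold with parameter
$t=rZ/d$, on Erd\H{o}s--R\'enyi and on regular graphs. The $r$ vectors of a
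block may be independent or orthogonal, and spherical, uniform in a ball or
Gaussian. More generally, they may be any isotropic, sub-gaussian and
asymptotically orthonormal vectors (Theorem~\ref{finite}).
\item For blocks of maximal rank and fixed $Z$, the limit of $\mu_p$ is the same
for the fixed trace, bounded trace and Gaussian measures, and for independent
centered sub-gaussian entries with the same normalization (Theorem~\ref{full}).
\end{itemize}
In \cite{CP} the explicit measures are treated by extending \cite{PC} and by
Laplace transforms. The general sub-gaussian statements are made informally, on
the basis of concentration of measure. We give them precise hypotheses below.

Our proof writes each moment as a sum over partitions of a graph factor times a
block factor, and evaluates both by one operation, the erasure of an interval.
The step which to our knowledge is new is the evaluation of the graph factor in
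this way (Lemma~\ref{graph}). It removes both the reduction to trees and the
enumeration of walks, and it treats $A$ and $L$, on both kinds of graph, at once.

The other ingredients have precedents. The matrices are written as sums over
edges in \cite{DL}. For walks on trees, the graph is separated from the blocks
in \cite{PC,CP0,P}. The block factor (Lemma~\ref{block}) follows the reduction
of words in \cite{PC,CP} and in the work of Boedihardjo on sample covariance
matrices \cite{Bo}. Under our tail assumption a single use of H\"older's
inequality finishes it, in place of the spherical integrals of \cite{PC} or the
graph inequality of \cite{Bo}. For maximal rank the block factor is classical.

Section 2 contains the proofs. Section 3 checks the hypotheses for the finite
rank ensembles of \cite{CP}.

\section{Expectations}

For $e=\{i,j\}$, let $\sigma_e$ be the $N\times N$ matrix which equals $\sigma$
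in the rows and columns $i,j$ and vanishes elsewhere, where
\[
\sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix}\ \text{ for }A,\qquad
\sigma=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\ \text{ for }L .
\]
In both cases $H=\sum_e\sigma_e\otimes X_e$, the sum running over the edges of
the graph. For $k\ge1$ the two diagonal entries of $\sigma^k$ have the same value
\begin{equation}\label{ck}
c_k=\frac{1+(-1)^k}2\ \text{ for }A,\qquad c_k=2^{k-1}\ \text{ for }L .
\end{equation}

A sequence of edges $(e_1,\dots,e_p)$ has as its \emph{pattern} the partition
$\pi$ of $\{1,\dots,p\}$ in which $j$ and $k$ lie in the same part when
$e_j=e_k$. We always write $s$ for the number of parts. Number the parts, let
$w_j$ be the number of the part containing $j$, and put
$X_\pi=X_{w_1}\cdots X_{w_p}$, where $X_1,\dots,X_s$ are independent copies of
$X$. The trace of a tensor product factorizes, so expanding $H^p$ gives the
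exact formula
\begin{equation}\label{fact}
\mu_p^{(N)}=\sum_\pi\gamma_\pi\,\frac1d\tr\av{X_\pi},\qquad
\gamma_\pi=\frac1N\Big\langle\sum\Tr\,\sigma_{e_1}\cdots\sigma_{e_p}\Big\rangle .
\end{equation}
The last sum runs over the sequences of edges of the graph with pattern $\pi$.

A partition is \emph{crossing} if there are $i<j<k<l$ with $i,k$ in one part and
$j,l$ in another. An \emph{interval} of $\pi$ is a part made of consecutive
integers. We use two standard facts. First, an interval cannot take part in a
crossing, so erasing it does not change whether $\pi$ is crossing. Second, every
non-empty non-crossing partition has an interval. Indeed, a part $B$ minimizing
$\max B-\min B$ is one, since any part entering a gap of $B$ would have to lie
strictly between $\min B$ and $\max B$.

\subsection{The graph factor}

Both kinds of graph have the following property.
\begin{itemize}
\item[(G)] Given that $m\ge0$ specified edges are present, the mean number of
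other edges at any given vertex lies between $Z-m-1$ and $Z$.
\end{itemize}
Indeed, if $m'$ of the specified edges meet the vertex, this mean is $Z-m'$ for
a regular graph and $(N-1-m')Z/N$ for the Erd\H{o}s--R\'enyi graph.

\begin{lemma}\label{graph}
For every $\pi$ one has $\gamma_\pi=O(Z^s)$. If $\pi$ is non-crossing, then
\[
\gamma_\pi=Z^s\prod_{B\in\pi}c_{|B|}+O(Z^{s-1}).
\]
The implied constants depend only on $p$.
\end{lemma}

\begin{proof}
Let $n_m$ be the mean number of connected sets of $m$ edges in the graph. A
connected set of $m+1$ edges arises from one of $m$ edges by adding an edge at
one of at most $2m$ vertices. So (G) gives $n_1\le NZ$ and $n_{m+1}\le2mZn_m$,
whence $n_m=O(NZ^m)$ for $m\le p$.

A non-empty product of at most $p$ matrices $\sigma_e$ has at most four non-zero
entries, each of size at most $2^p$. It vanishes unless consecutive edges meet,
and hence unless its edges form a connected set. A set of $s$ edges gives $s!$
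sequences with pattern $\pi$, so $\gamma_\pi=O(n_s/N)=O(Z^s)$.

Let $\pi$ be non-crossing. If $s=1$, then $\gamma_\pi$ is $c_p$ times the mean
degree, that is $c_pZ+O(1)$. If $s>1$, choose an interval $B$, of length $k$,
and erase it to obtain $\pi'$. Fix the $s-1$ edges assigned to the parts of
$\pi'$, condition on their presence, and sum over the edge $e$ assigned to $B$.
By cyclicity of the trace the result is $\Tr(PS)$. Here $P$ is the product, in
cyclic order, of the factors outside $B$, and $S$ is the conditional mean of
$\sum_e\sigma_e^k$, taken over all the other edges of the graph.

By (G), each diagonal entry of $S$ is $c_kZ+O(1)$. Each off-diagonal entry is
$O(1)$, because only one edge can contribute to it. Since $P$ has at most four
non-zero entries,
\[
\Tr(PS)=c_kZ\,\Tr P+O(1),
\]
and the error is zero unless the $s-1$ fixed edges are connected. Multiply by
the probability that these edges are present, sum over them and divide by $N$:
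\begin{equation}\label{erase}
\gamma_\pi=c_kZ\,\gamma_{\pi'}+O(n_{s-1}/N)=c_kZ\,\gamma_{\pi'}+O(Z^{s-1}).
\end{equation}
Induction on $s$ completes the proof.
\end{proof}

\noindent\emph{Remark.} For completeness we recall why $\gamma_\pi$ has a limit
$\gamma_\pi^\infty$ as $N\to\infty$ at fixed $Z$, so that $\mu_p$ exists. For
the Erd\H{o}s--R\'enyi graph, group the sequences by their set of vertices,
which has $v\le s+1$ elements by connectedness. This gives
$\gamma_\pi=Z^sN^{-s-1}\sum_{v\le s+1}q_v\binom Nv$, with $q_v$ independent of
$N$. For a regular graph, the contribution of the diagonal entry $(i,i)$ to the
sum defining $\gamma_\pi$ is bounded and depends only on the ball of radius $p$
around $i$. In the uniformly random $Z$-regular graph the number of cycles of
each fixed length is bounded in probability \cite{Bol}. Hence the fraction of
these balls which are balls of the $Z$-regular tree tends to one in probability.

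\subsection{Random blocks of finite rank}

Fix $r$ and $R_1,\dots,R_r>0$, and let
\begin{equation}\label{X}
X=\sum_{a=1}^rR_a^2\,v_av_a^T,\qquad \tau_k=\sum_{a=1}^rR_a^{2k},
\end{equation}
where $v_1,\dots,v_r$ are random vectors in $\mathbb R^d$, not necessarily
independent. We write $\|\xi\|_q=\av{|\xi|^q}^{1/q}$. For $d\times d$ matrices,
$M\to cI$ means that the operator norm of $M-cI$ tends to zero. As $d\to\infty$
we assume:
\begin{itemize}
\item[(i)] \emph{Isotropy:} $d\,\av{v_av_a^T}\to I$.
\item[(ii)] \emph{Tails:} for every $q\ge2$ there is $C_q$, independent of $d$,
such that $\|u\cdot v_a\|_q\le C_q\,d^{-1/2}$ for all unit vectors $u$.
\item[(iii)] \emph{Asymptotic orthonormality:} $v_a\cdot v_b\to\delta_{ab}$ in
probability.
\end{itemize}
Sub-gaussian tails correspond to $C_q=C\sqrt q$, but any constants will do.

\begin{theorem}\label{finite}
Assume {\rm(i)--(iii)}, and let $d\to\infty$ with $rZ/d\to t\in(0,\infty)$. Then,
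for every $p$,
\begin{equation}\label{lim}
\mu_p^{(N)}\longrightarrow m_p=\sum_{\pi\ \text{\rm non-crossing}}\
\prod_{B\in\pi}\kappa_{|B|},\qquad \kappa_k=\frac tr\,c_k\tau_k .
\end{equation}
The convergence is uniform in $N>Z$, for the Erd\H{o}s--R\'enyi graph and for all
$Z$-regular graphs. In particular $\mu_p\to m_p$.

The $m_p$ are the moments of a compactly supported law, to which the mean
spectral distribution converges weakly. For large $|z|$ its resolvent
$g(z)=\sum_{p\ge0}m_pz^{-p-1}$, with $m_0=1$, satisfies
\begin{equation}\label{res}
zg=1+\frac tr\sum_{a=1}^r\frac{R_a^4g^2}{1-R_a^4g^2}\ \text{ for }A,\qquad
zg=1+\frac tr\sum_{a=1}^r\frac{R_a^2g}{1-2R_a^2g}\ \text{ for }L .
\end{equation}
When all $R_a=1$, this law is the Effective Medium Approximation for $A$ and the
Marchenko--Pastur law for $L$, with parameter $t$.
\end{theorem}

We first evaluate the block factor in (\ref{fact}).

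\begin{lemma}\label{block}
Under {\rm(i)--(iii)}, $d^s\av{X_\pi}\to\big(\prod_{B\in\pi}\tau_{|B|}\big)I$ if
$\pi$ is non-crossing, and $d^s\av{X_\pi}\to0$ if $\pi$ is crossing.
\end{lemma}

\begin{proof}
By (ii) and the triangle inequality, the sum of squared components $|v_a|^2$ is
bounded in every $L^q$, $q<\infty$. Let $M\to I$ be deterministic, and let
$v_b'$ belong to an independent copy of $X$. Then, in every such $L^q$,
\begin{equation}\label{sp}
v_a\cdot Mv_b\to\delta_{ab},\qquad v_a\cdot Mv'_b=O(d^{-1/2}).
\end{equation}
The first relation follows from (iii) and the boundedness of all moments. The
second is (ii), applied conditionally on $v_b'$.

We prove the lemma, by induction on $s$, for the more general product
\[
W=M_0X_{w_1}M_1\cdots X_{w_p}M_p
\]
with deterministic matrices $M_j\to I$. The case $s=0$, where $W=M_0$, is
trivial. Below, $u$ and $u'$ are unit vectors, and all estimates are uniform in
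them.

\emph{Suppose that $\pi$ has an interval}, of length $k$. It corresponds to a
factor $Y=XM_1'X\cdots M'_{k-1}X$ independent of the rest of $W$, so we may
replace $Y$ by $\av Y$. Now
\[
d\,(u\cdot Yu')=\sum_{a_1,\dots,a_k}R_{a_1}^2\cdots R_{a_k}^2\,
\big[d\,(u\cdot v_{a_1})(v_{a_k}\cdot u')\big]
\prod_{j=1}^{k-1}\big(v_{a_j}\cdot M_j'v_{a_{j+1}}\big).
\]
The square bracket is bounded in $L^2$ by (ii). By (\ref{sp}), the last product
tends in $L^2$ to $1$ if all the $a_j$ are equal, and to $0$ otherwise. The
Cauchy--Schwarz inequality and (i) give $d\av Y=\tau_kM$ with $M\to I$. Merge
$M$ with its two deterministic neighbours and apply the induction hypothesis to
$\pi$ with the interval erased.

\emph{Suppose that $\pi$ has no interval.} Then it is crossing. Each of the $s$
letters of the word $w_1\dots w_p$ occupies at least two separate runs, so
$w_j\ne w_{j+1}$ for at least $2s-1$ values of $j$. Expanded as above,
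$u\cdot Wu'$ is a fixed linear combination of products of $p+1$ scalar products,
all bounded in $L^{p+1}$. The two at the ends, and those at a change of letter,
are $O(d^{-1/2})$ in $L^{p+1}$, by (ii) and (\ref{sp}). This makes at least
$2s+1$ small factors, and H\"older's inequality gives
$\av{u\cdot Wu'}=O(d^{-s-1/2})$. Hence $d^s\av W\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{finite}]
Write (\ref{fact}) as
\[
\mu_p^{(N)}=\sum_\pi\Big(\frac Zd\Big)^s\cdot\frac{\gamma_\pi}{Z^s}\cdot
\frac1d\tr\big(d^s\av{X_\pi}\big).
\]
The sum is finite and $Z\to\infty$, so the two lemmas give (\ref{lim}), with the
stated uniformity. There are at most $4^p$ non-crossing partitions, so
$|m_p|\le C^p$. The method of moments now gives the compactly supported law and
the weak convergence.

In a non-crossing partition, let the part containing $1$ have $k$ elements. Each
of them is followed by a gap, possibly empty, and the remaining parts form an
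arbitrary non-crossing partition of each gap. Thus $f(x)=\sum_pm_px^p$ satisfies
$f=1+\sum_{k\ge1}\kappa_k(xf)^k$. With $x=1/z$ this reads
$zg=1+\sum_{k\ge1}\kappa_kg^k$. Inserting (\ref{ck}) and summing the geometric
series gives (\ref{res}).

For $R_a=1$ the two equations become
\begin{equation}
g^3+\frac{t-1}z\,g^2-g+\frac1z=0,\qquad 2zg^2+(t-2-z)g+1=0 .
\end{equation}
The first defines the Effective Medium Approximation. The second gives
\[
g=\frac{z+2-t-\sqrt{(z-x_-)(z-x_+)}}{4z},\qquad x_\pm=(\sqrt t\pm\sqrt2)^2 .
\]
This is the resolvent of the Marchenko--Pastur law, which has density
$\sqrt{(x_+-x)(x-x_-)}/(4\pi x)$ on $[x_-,x_+]$ and, if $t<2$, an atom of mass
$1-t/2$ at the origin.
\end{proof}

\noindent\emph{Remark.} In the language of \cite{NS}, the $\kappa_k$ are free
cumulants and the limit is a compound free Poisson law. For $R_a=1$ its jumps
are the eigenvalues of $\sigma$, namely $\pm1$ for $A$ and $0,2$ for $L$.

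\subsection{Random blocks of maximal rank}

Fix $R>0$. We consider the following measures on real symmetric matrices.
\begin{itemize}
\item \emph{Fixed trace:} uniform on the sphere $\tr X^2=dR^2$.
\item \emph{Bounded trace:} uniform in the ball $\tr X^2\le dR^2$.
\item \emph{Gaussian:} density proportional to $\exp(-d\tr X^2/4R^2)$.
\item \emph{Wigner:} $X_{\beta\beta'}=R\,x_{\beta\beta'}/\sqrt d$, where the
$x_{\beta\beta'}$, $\beta\le\beta'$, are independent and centered, have variance
one for $\beta<\beta'$, and have absolute moments of each order bounded
uniformly in $\beta,\beta',d$.
\end{itemize}
The Wigner class allows any uniformly sub-gaussian entries with this
normalization, and it contains the Gaussian measure.

\begin{theorem}\label{full}
Fix $Z$, $R$, the matrix $A$ or $L$, and the Erd\H{o}s--R\'enyi or the uniformly
random regular graph. For every $p$, $\lim_{d\to\infty}\mu_p$ exists and is the
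same for all the measures above.
\end{theorem}

\begin{proof}
By (\ref{fact}), $\mu_p=\sum_\pi\gamma_\pi^\infty\,d^{-1}\av{\tr X_\pi}$, and
$\gamma^\infty_\pi$ depends neither on $d$ nor on the blocks. It suffices to
show that each $d^{-1}\av{\tr X_\pi}$ has a common limit.

For the Wigner class we use Wigner's count \cite{W}, in the form for several
matrices which underlies their asymptotic freeness \cite{D}. With
$\beta_{p+1}=\beta_1$,
\[
\frac1d\av{\tr X_\pi}=\frac{R^p}{d^{1+p/2}}\sum_{\beta_1,\dots,\beta_p}
\Big\langle\prod_{j=1}^px^{(w_j)}_{\beta_j\beta_{j+1}}\Big\rangle .
\]
The terms are bounded, and a term vanishes unless each of its unordered pairs
$\{\beta_j,\beta_{j+1}\}$ occurs at least twice. The pairs then form a connected
graph with at most $p/2$ edges, loops included, so there are at most $1+p/2$
distinct indices. Terms with fewer indices contribute $O(d^{-1/2})$ in total. If
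there are exactly $1+p/2$, there is no loop and each pair occurs exactly twice.
Such a term equals $1$ if the two occurrences of every pair come from the same
block, and $0$ otherwise. The number of terms equal to $1$ is
$b_\pi\,d(d-1)\cdots(d-p/2)$, where $b_\pi$ depends only on $\pi$; for odd $p$
there are none and we put $b_\pi=0$. So the limit is $R^pb_\pi$.

The first three measures are compared through their radial parts, as in the
classical case of one matrix (see \cite{DC}). They are rotation invariant in the
Euclidean space of symmetric matrices, of dimension $n=d(d+1)/2$. Hence
$X=\rho\hat X$, where $\hat X$ has the fixed trace measure and $\rho\ge0$ is
independent of $\hat X$. By homogeneity,
\begin{equation}\label{rad}
\av{\tr X_\pi}=\av{\tr\hat X_\pi}\prod_{B\in\pi}\av{\rho^{|B|}} .
\end{equation}
For the bounded trace and the Gaussian measure, respectively,
\[
\av{\rho^k}=\frac n{n+k},\qquad
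\av{\rho^k}=\Big(\frac2d\Big)^k\,\frac{\Gamma((n+k)/2)}{\Gamma(n/2)} .
\]
Both tend to $1$, so all three measures share the Gaussian limit $R^pb_\pi$.
\end{proof}

\section{Classes of universality}

We check that (i)--(iii) hold for the finite rank ensembles of \cite{CP}. The
radii used there are the constants $R_a$ in (\ref{X}). We begin with a single
vector $v$, for which (iii) says that $|v|\to1$.

\medskip\noindent\emph{Independent components.}
Let $v=\xi/\sqrt d$, where the $\xi_\beta$ are independent and centered, with
variance one and uniformly bounded absolute moments of each order. Then (i) is
exact, and $|v|^2$ has mean $1$ and variance $O(1/d)$. To get (ii), expand
$\av{(u\cdot\xi)^q}$ for even $q$ and group the terms by the pattern of equal
indices. Only patterns in which every index is repeated survive. Each is bounded
by a constant times a product of sums $\sum_\beta|u_\beta|^k\le1$, with $k\ge2$.

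This covers Gaussian vectors and independent sub-gaussian components. It also
covers the uniform measure on a cube, which is mentioned in \cite{CP} as a case
where the limit may be different. Once scaled so that $\av{|v|^2}=1$, the cube
gives the same limit as the sphere.

\medskip\noindent\emph{Sphere, ball and other radial measures.}
Let $v=\rho\theta$, where $\theta$ is uniform on the unit sphere and $\rho\ge0$
is independent of $\theta$ and tends to $1$ in every $L^q$. The sphere has
$\rho=1$, and the ball has $\rho\le1$ and $\av\rho=d/(d+1)$. Since
$d\av{vv^T}=\av{\rho^2}I$, only (ii) needs a proof. We have
$\|u\cdot v\|_q=\|\rho\|_q\,\|u\cdot\theta\|_q$. For the Gaussian vector
$\|\rho\|_q\ge\|\rho\|_2=1$, so (ii) passes from the Gaussian vector to
$\theta$, and from $\theta$ to every such $v$.

\medskip\noindent\emph{Rank $r$.}
Let each $v_a$ be of one of the types above. It remains to see that
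$v_a\cdot v_b\to0$ for $a\ne b$. This is trivial for orthogonal vectors, such as
a uniformly random orthonormal frame multiplied by fixed, bounded or Gaussian
lengths. For independent vectors, conditioning on $v_b$ in (ii) gives
$\|v_a\cdot v_b\|_2=O(d^{-1/2})$.

\medskip\noindent\emph{Remarks.}
Isotropy and light tails alone do not imply universality, so the informal
hypothesis of \cite{CP} has to be read with conditions such as ours. Take
$r=R_1=1$ and $v=\rho\theta$, with $\rho^2$ equal to $1/2$ or $3/2$ with equal
probability. Then (i) and (ii) hold, but the second moment of $A$ tends to
$5t/4$ instead of $t$. In maximal rank, take a rotation invariant block with
$X^2=I$. On the Erd\H{o}s--R\'enyi graph the fourth moment of $A$ is then
$Z+2Z^2$, while the Gaussian limit with $R=1$ is $2Z+2Z^2$.

The moments (\ref{mom}) also describe a typical matrix: at fixed $Z$ and $d$,
$(Nd)^{-1}\Tr H^p\to\mu_p$ in probability. Indeed, on the Erd\H{o}s--R\'enyi
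graph or on a given regular graph, two terms in the expansion of $\Tr H^p$ are
independent unless they share an edge. If two non-zero terms do, their edges
form a connected set, and their covariance is at most a constant times the
probability that this set is present. So the variance of $\Tr H^p$ is
$O(n_1+\dots+n_{2p})=O(N)$. For the uniformly random regular graph, the mean of
$(Nd)^{-1}\Tr H^p$ given the graph tends to $\mu_p$ in probability, by the
remark in Section 2.1.

\section{Conclusions}

For blocks of finite rank satisfying (i)--(iii), universality rests on one rule.
To leading order, erasing an interval of length $k$ extracts a factor $c_kZ$
from the graph and a factor $\tau_k/d$ from the blocks, and a pattern with no
interval is negligible by H\"older's inequality. The adjacency matrix and the
Laplacian differ only through the numbers $c_k$. The graph enters (\ref{lim})
only through property (G), so it need not resemble a tree, and $N$ need not tend
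to infinity before $d$.

For blocks of maximal rank, the same factorization reduces universality to the
classical count for a single word. As in \cite{CP}, we do not obtain a closed
form for the limiting spectral density in that case.

\end{document}
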